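# Sharp Efficiency Bounds for Weighted Mean Difference Statistics in Log-Concave Factor Models with Missing Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted differences of sample means are a simple way to compare two conditions when some pairs are incomplete, but nonlinear statistics can be more efficient by an arbitrarily large factor. In this paper, we determine the largest possible gain when the outcomes are linear combinations of independent log-concave factors, as in a linear mixed model with log-concave random effects and errors. Values are missing completely at random, the weights may be any real numbers, and the competitors are all regular estimators in the nonparametric model. For paired data, no competitor removes more than one half of the asymptotic variance that missing values add to the optimally weighted estimator. This is sharp for every design, including those with missing values in both groups. If only one factor is non-normal, the worst case over designs is exactly one quarter. For $d$ occasions, arbitrary missingness patterns and at most $r\ge2$ non-normal factors, it is exactly $1-1/\min(r,d)$. A weaker bound holds for every log-concave distribution.

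## 1 Introduction

Paired studies rarely yield complete pairs for all subjects. In a prostate cancer study analyzed by Li *et al.* (2021) [1], biomarkers were scheduled at three visits, and half or more of the values were missing at each follow-up. In their breast cancer study, a score could be missing for either of a patient's two tumors. An analyst with such data needs to know how much is lost by using only weighted sample means.

Let $(Y_1,Y_2)$ be the paired outcomes, and let $n$ count the subjects with at least one observed value. We assume throughout that the missingness pattern is independent of the outcome vector, i.e. missing completely at random (MCAR). The data have the following structure, with $\pi_0>0$.

| Observed | $Y_1$ and $Y_2$ | $Y_1$ only | $Y_2$ only |
|---|---|---|---|
| Probability | $\pi_0$ | $\pi_1$ | $\pi_2$ |

Many methods for these data are linear. Bhoj (1978) [2] combined paired and unpaired $t$ statistics, and Martínez-Camblor *et al.* (2013) [3] used the difference of the available-case means. Li *et al.* [1] placed both in a class of weighted mean difference (WMD) statistics and found the best weights. For exchangeable pairs with balanced attrition, Heß and Schmidt (2026) [4, footnote 10] conjectured that no regular estimator improves on optimal weighting.

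A second line of work allows nonlinear statistics. Following Bickel *et al.* (1991) [5] and Robins *et al.* (1994) [6], Berrett (2024) [7] characterized the efficiency bound for general missingness patterns and constructed an estimator attaining it under smoothness conditions. When both groups have missing values, this bound is the value of an infinite-dimensional optimization problem, which does not reveal how far the linear methods are from it.

In this paper, we give a worst-case comparison in the spirit of the $0.864$ bound of Hodges and Lehmann (1956) [8]. For paired data from a log-concave factor model, the WMD estimator with optimal real weights has efficiency at least $(1+\pi_0)/2$, and this is sharp for every design. We also find the sharp constants for any number of occasions and of non-normal factors. To our knowledge, no design-free guarantee of this kind was available with missing values in both groups.

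## 2 Methods

### 2.1 Weighted mean differences and the efficiency bound

We allow $d\ge2$ occasions. Let $Y=(Y_1,\ldots,Y_d)$ have nonsingular covariance matrix $\Sigma$. For a fixed $\gamma\ne0$, let $\Delta=\gamma\cdot Y$ and $D=\mathrm E\Delta$. Paired data correspond to $d=2$ and $\gamma=(1,-1)$. A subject is complete with probability $\pi_0>0$. For a nonempty $S\subsetneq\{1,\ldots,d\}$, only the subvector $Y_S$ is observed with probability $\pi_S$. We call these probabilities the *design* and omit patterns with $\pi_S=0$.

Given square-integrable functions $f=(f_S)$, average $\Delta-\sum_Sf_S(Y_S)$ over the complete subjects, and add the average of each $f_S(Y_S)$ over the subjects with pattern $S$. This estimates $D$ with asymptotic variance $\sigma^2(f)/n$, where

$$
\sigma^2(f)=\frac{\operatorname{Var}\{\Delta-\sum_Sf_S(Y_S)\}}{\pi_0}+\sum_S\frac{\operatorname{Var}f_S(Y_S)}{\pi_S}.\tag{1}
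$$

We compare

$$
\sigma_{\rm W}^2=\min_{f\text{ linear}}\sigma^2(f),\qquad \sigma_{\rm eff}^2=\inf_f\sigma^2(f),\qquad \sigma_{\rm full}^2=\operatorname{Var}\Delta .
$$

The Cauchy–Schwarz inequality and the choice $f=0$ give $\sigma_{\rm full}^2\le\sigma_{\rm eff}^2\le\sigma_{\rm W}^2\le\sigma_{\rm full}^2/\pi_0$.

For paired data, $f_1(y)=(1-w_1)y$ and $f_2(y)=-(1-w_2)y$ give the WMD estimator with weights $(w_1,w_2)$. Thus $\sigma_{\rm W}^2$ is its variance under the optimal real weights. Estimating the weights consistently does not change this variance.

The quantity $\sigma_{\rm eff}^2$ is the efficiency bound in the nonparametric model [7]. Indeed, since $\pi_0>0$, the equation $\pi_0h+\sum_S\pi_S\mathrm E(h\mid Y_S)=\Delta-D$ has a square-integrable solution $h$. The estimator with $f_S=\pi_S\mathrm E(h\mid Y_S)$ has the observed-data score of $h$ as its influence function. Hence no regular estimator has a smaller asymptotic variance [9, Theorem 25.20].

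We say that $Y$ follows a *log-concave factor model* if it is an affine function of finitely many independent real variables, called factors, each with a log-concave density. Examples of such densities are the normal, logistic, Laplace, uniform and exponential. The model covers the random-intercept model $Y_g=\mu_g+B+e_g$ and the regression model $Y_2=\alpha+\beta Y_1+e$, whenever their components are independent and log-concave. The proof of the following theorem is in Appendix A.

**Theorem 1.** *Under MCAR, for every design with $\pi_0>0$ and every $Y$ with nonsingular covariance matrix,*

$$
\sigma_{\rm eff}^2\ \ge\ \sigma_{\rm full}^2+\frac1C\left(\sigma_{\rm W}^2-\sigma_{\rm full}^2\right)\tag{2}
$$

*holds with*

1. *$C=\min(r,d)$ in a log-concave factor model with at most $r\ge2$ non-normal factors;*
2. *$C=4/3$ in a log-concave factor model with at most one non-normal factor;*
3. *$C=d^2+3d+3$ whenever $Y$ has a log-concave density.*

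For paired data, part 1 gives $\sigma_{\rm eff}^2\ge(\sigma_{\rm W}^2+\sigma_{\rm full}^2)/2$, whatever the number of factors.

### 2.2 Power and optimality of the constants

Against local alternatives $D=t/\sqrt n$ with $t>0$, the one-sided WMD test has limiting power $1-\Phi(z_{1-\alpha}-t/\sigma_{\rm W})$. A test of $D\le0$ with asymptotic level $\alpha$ along all smooth submodels has limiting power at most $1-\Phi(z_{1-\alpha}-t/\sigma_{\rm eff})$ [9, Section 25.6]. The efficiency of both the WMD estimator and its test is therefore $\sigma_{\rm eff}^2/\sigma_{\rm W}^2$. With $\kappa=\sigma_{\rm full}^2/\sigma_{\rm W}^2\ge\pi_0$, inequality (2) reads

$$
\frac{\sigma_{\rm eff}^2}{\sigma_{\rm W}^2}\ \ge\ \frac1C+\left(1-\frac1C\right)\kappa .\tag{3}
$$

For paired data, the three parts of Theorem 1 give efficiencies of at least $(1+\pi_0)/2$, $(3+\pi_0)/4$ and $(1+12\pi_0)/13$. The constants for factor models are optimal, as shown in Appendix B.

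**Theorem 2.** *Let $d\ge2$.*

1. *Fix $r\ge2$, a vector $\gamma$ with no zero entry, and any design with $0<\pi_0<1$ in which no subject misses more than one occasion. For this $\gamma$ and this design, the constant $\min(r,d)$ in Theorem 1 cannot be lowered. In particular, for every paired design, the infimum of the efficiency over log-concave factor models is $(1+\pi_0)/2$. It is approached by pairs with equal variances and positive correlation.*
2. *For $\gamma=(1,-1,0,\ldots,0)$, the infimum of the efficiency over all designs and all log-concave factor models with at most one non-normal factor is $3/4$. Thus the constant $4/3$ cannot be lowered.*

### 2.3 Relationships to existing methods

The test $\mathrm{WMD_o}$ of Li *et al.* restricts the weights to $[0,1]$. With $\beta_g=\operatorname{Cov}(Y_1,Y_2)/\operatorname{Var}Y_g$, their unrestricted minimizer is

$$
w_1^*=\frac{\pi_0(\pi_0+\pi_2+\beta_1\pi_1)}{(\pi_0+\pi_1)(\pi_0+\pi_2)-\beta_1\beta_2\pi_1\pi_2},
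$$

and symmetrically for $w_2^*$. The denominator minus the numerator is $\pi_1\{\pi_0(1-\beta_1)+\pi_2(1-\beta_1\beta_2)\}$. So the restriction is inactive when $\beta_1,\beta_2\in[0,1]$, and our bounds then apply to $\mathrm{WMD_o}$ itself. This includes every random-intercept model and every nonnegatively correlated pair with equal variances. In other cases the restriction can be costly. If $\pi_2=0$ and $Y_2$ is $2Y_1$ plus a vanishing error, the efficiency of $\mathrm{WMD_o}$ tends to $\pi_0$, even for normal data.

When only $Y_2$ can be missing, $\sigma_{\rm eff}^2=\sigma_{\rm full}^2+(1/\pi_0-1)\mathrm E\operatorname{Var}(Y_2\mid Y_1)$. The problem then reduces to comparing linear and nonlinear prediction; see Akyol *et al.* [10] for conditions under which they agree. With missing values in both groups, comparing prediction errors is not enough. Section 4.2 gives pairs for which linear prediction is almost optimal in both directions while the efficiency of WMD is almost zero. Foucart and Paouris [11] proved near-optimality of linear estimators under log-concave errors in the different setting of minimax recovery.

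Our proof constructs one weighted score that serves all missingness patterns at once. Weighted scores appear in the Cramér–Rao bounds of Bobrovsky *et al.* [12]. We build ours from the level sets of the Stein kernels of the factors, using the standard Bochner identity. Stein kernels of log-concave laws were studied by Fathi [13] and by Chen and Klartag [14], whose sharp second-moment bound also has exponential extremizers. Lemma 1(a) adapts the known fact that truncating a log-concave law reduces its variance [15]. For part 3 of Theorem 1, we use an inradius argument as in [16] and a test function from the theory of torsion [17].

## 3 Numerical Studies

Table 1 evaluates (3) at the two missingness rates simulated in [1], for equal variances and Pearson correlation $\rho$. If half of group 2 is missing, then $\kappa=2/(3+\rho)$. If half of each group is missing independently, then $\pi_0=\pi_1=\pi_2=1/3$ and $\kappa=(2-\rho)/3$.

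**Table 1.** Lower bounds on the efficiency of $\mathrm{WMD_o}$, rounded to three decimals.

| Missing | $\rho$ | Any law | Log-concave law | Log-concave factors | Log-concave factors, one non-normal |
|---|---|---|---|---|---|
| (0%, 50%) | 0.3 | 0.606 | 0.636 | 0.803 | 0.902 |
| (0%, 50%) | 0.6 | 0.556 | 0.590 | 0.778 | 0.889 |
| (50%, 50%) | 0.3 | 0.567 | 0.600 | 0.783 | 0.892 |
| (50%, 50%) | 0.6 | 0.467 | 0.508 | 0.733 | 0.867 |

## 4 Examples

### 4.1 Four-level scores

Let $(Y_1,Y_2)$ be uniform on $\{(0,1),(1,0),(2,3),(3,2)\}$. This exchangeable pair has $\rho=0.6$ and is an affine function of two independent binary factors. Either score determines $\Delta$, so we may take $f_g(Y_g)=\pi_g\Delta$ in (1). This gives $\sigma_{\rm eff}^2=\sigma_{\rm full}^2$, and the entries $0.556$ and $0.467$ in Table 1 are attained. Thus independence of the factors is not enough for Theorem 1, and the conjecture in [4] fails without further distributional assumptions.

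### 4.2 Random intercepts with few complete pairs

Let $Y_g=B+\eta Z_g$, where $B$ has a density and finite variance, and $Z_1,Z_2$ are independent standard normal variables, independent of $B$. Take $\pi_0=\eta^2$ and $\pi_1=\pi_2$, and let $\eta\to0$. By symmetry the two optimal weights are equal, so

$$
\sigma_{\rm W}^2=\left\{\frac{\pi_0}{2\eta^2}+\frac{\pi_1}{2\operatorname{Var}Y_1}\right\}^{-1}\longrightarrow\left\{\frac12+\frac1{4\operatorname{Var}B}\right\}^{-1}.\tag{4}
$$

For a Lipschitz function $\psi$, put $f_1(y)=-f_2(y)=y-\psi(y)$. By dominated convergence, $\{\psi(Y_1)-\psi(Y_2)\}/\eta\to\psi'(B)(Z_1-Z_2)$ in mean square. Hence

$$
\sigma^2(f)\longrightarrow2\,\mathrm E\psi'(B)^2+4\operatorname{Var}\{B-\psi(B)\}.\tag{5}
$$

Now let $B$ be an equal mixture of $N(-1,s^2)$ and $N(1,s^2)$, and let $\psi(y)$ be $2y$ truncated to $[-1,1]$. As $s\to0$, the limit in (4) tends to $4/3$ and the limit in (5) tends to zero. The efficiency is therefore arbitrarily small.

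On the other hand, conditioning also on the mixture component shows that

$$
\mathrm E\operatorname{Var}(Y_2\mid Y_1)\ge\eta^2\{1+s^2/(s^2+\eta^2)\},
$$

while the linear predictor $Y_1$ has mean squared error $2\eta^2$. For each fixed $s$, the ratio of the two prediction errors tends to one as $\eta\to0$. The same holds with the groups exchanged.

## 5 Discussion

We have determined how far optimal weighting can be improved in log-concave factor models. For paired data, an efficient nonlinear method saves at most a fraction $(1-\pi_0)/2$ of the sample size, which is half the proportion of incomplete subjects. With normal errors and a log-concave random intercept, it saves at most a quarter of that proportion. The examples show that much larger gains are possible for discrete or clustered outcomes.

The results are asymptotic and require MCAR. They compare procedures that remain valid without a distributional model, and the factor model specifies only where the comparison is made. A method that assumes a location shift or a parametric family can gain more. Finally, we do not claim that part 3 of Theorem 1 is sharp. Our results place the best constant for all log-concave laws and all designs between $d$ and $d^2+3d+3$.

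## Appendix A. Proof of Theorem 1

Put $X=\Sigma^{-1/2}(Y-\mathrm EY)$ and write $\Delta-D=b\cdot X$, so that $\sigma_{\rm full}^2=|b|^2$. Let $L_S$ be the orthogonal projection onto the span of the rows of $\Sigma^{1/2}$ indexed by $S$. Then $Y_S$ and $L_SX$ are affine functions of each other.

Put $L_0=I$ and $f_0=\Delta-\sum_{S\ne0}f_S$. From now on, sums over $S$ include the complete pattern $0$. Let $M=\sum_S\pi_SL_S\succeq\pi_0I$.

A linear $f$ corresponds to a decomposition $b=\sum_Sb_S$ with $b_S$ in the range of $L_S$, and has $\sigma^2(f)=\sum_S|b_S|^2/\pi_S$. The minimizer is $b_S=\pi_SL_SM^{-1}b$. Therefore

$$
\sigma_{\rm W}^2=b^\top M^{-1}b.\tag{6}
$$

Suppose that an integrable variable $\omega$ and a random vector $H$, defined on the same probability space as $X$, satisfy

$$
\mathrm E\omega=1,\qquad \mathrm E\{H\varphi(X)\}=\mathrm E\{\omega\nabla\varphi(X)\},\qquad \mathrm E(HH^\top)\preceq CI\tag{7}
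$$

for all smooth $\varphi$ with bounded gradient. We first show that (7) implies (2). By density, it suffices to bound $\sigma^2(f)$ when the $f_S$, $S\neq0$, are smooth with compact support.

From (7) we have $\mathrm EH=0$ and $\mathrm E(HX^\top)=I$. Also, $w\cdot H$ is uncorrelated with $f_S(Y_S)$ whenever $L_Sw=0$. For $v\in\mathbb R^d$, define

$$
v_S=L_Sv-(I-L_S)b/C,\qquad h_S=b\cdot X+v_S\cdot H .
$$

Since $v_0=v$ and $L_S(v-v_S)=0$,

$$
\sum_S\operatorname{Cov}(f_S,h_S)=\operatorname{Cov}(\Delta,h_0)=|b|^2+b\cdot v.
$$

Moreover,

$$
\mathrm Eh_S^2\le|b|^2+2b\cdot v_S+C|v_S|^2=|b|^2+2b^\top L_Sv+Cv^\top L_Sv-b^\top(I-L_S)b/C .
$$

Summing the inequalities $\operatorname{Var}f_S/\pi_S\ge2\operatorname{Cov}(f_S,h_S)-\pi_S\mathrm Eh_S^2$ gives

$$
\sigma^2(f)\ge|b|^2+2b^\top(I-M)v-Cv^\top Mv+b^\top(I-M)b/C .
$$

At $v=(M^{-1}-I)b/C$, the right side equals $|b|^2+b^\top(M^{-1}-I)b/C$. By (6), this is (2). It remains to construct $(\omega,H)$.

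**Preparation for factor models.** Write $X=A\xi$, where $\xi_1,\ldots,\xi_k$ are the standardized factors. The columns $a_j$ of $A$ satisfy $\sum_ja_ja_j^\top=I$, and hence $|a_j|\le1$.

We may assume that $\xi_j$ has density $e^{-V_j}$, with $V_j$ smooth and $V_j''$ bounded above and away from zero. To see this, convolve each density with $N(0,\epsilon)$, multiply by $e^{-\epsilon x^2/2}$, normalize and standardize. Normal factors stay normal, and $\Sigma$ is unchanged. The factors converge in law with their second moments as $\epsilon\to0$, so $\sigma^2(f)$ converges for each smooth compactly supported $f$.

Let $\delta_iF=V_i'(\xi_i)F-\partial_iF$, the adjoint of $\partial_i$. Since $\partial_i\delta_j-\delta_j\partial_i=1_{\{i=j\}}V_i''$, integration by parts gives the Bochner identity

$$
\mathrm E(\delta_iF\,\delta_jG)=\mathrm E(\partial_jF\,\partial_iG)+1_{\{i=j\}}\mathrm E(V_i''FG).\tag{8}
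$$

By mollification, (8) holds for locally Lipschitz functions that have polynomial growth together with their gradients.

Lemma 1 below provides, for $0<u<1$, functions $\chi_{j,u}=1_{\{U_j>u\}}/P(U_j>u)$ of $\xi_j$ alone. For an integer $\nu\ge2$ to be chosen, and a nonempty set $T$ of factors, put

$$
\lambda(u)=\nu(1-u)^{\nu-1},\qquad \omega_T=\int_0^1\lambda(u)\prod_{j\in T}\chi_{j,u}\,du .
$$

Then $\mathrm E\omega_T=1$. To ensure regularity, we restrict $\lambda$ to $u<1-\epsilon$ and renormalize it. This multiplies the bounds below by at most $(1-\epsilon^\nu)^{-2}$. We suppress that factor, since we can let $\epsilon\to0$ in (2). After this restriction, $\omega_T$ is a Lipschitz function of $\min_{j\in T}U_j$, so (8) applies to it.

Let $i\ne j$ belong to $T$. With the other coordinates fixed, $\omega_T$ is constant in $\xi_i$ on $\{U_i\ge U_j\}$. Hence $\partial_i\omega_T=0$ almost everywhere on this set. Likewise $\partial_j\omega_T=0$ almost everywhere on its complement. So $\partial_i\omega_T\,\partial_j\omega_T=0$ almost everywhere, which is also true if $i$ or $j$ lies outside $T$. By (8),

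$$
\mathrm E(\delta_i\omega_T\,\delta_j\omega_T)=0\qquad(i\ne j).\tag{9}
$$

In Situations 1 and 2, we construct functions $W_1,\ldots,W_k$ of $\xi$, linear in $v\in\mathbb R^d$, such that $\sum_iW_ia_i=\omega v$. We define $H$ by $v\cdot H=\sum_i\delta_iW_i$. Then

$$
\mathrm E\{(v\cdot H)\varphi(X)\}=\sum_i\mathrm E\{W_i\,a_i\cdot\nabla\varphi(X)\}=\mathrm E\{\omega\,v\cdot\nabla\varphi(X)\},
$$

which is the second condition in (7).

**Situation 1: At most $r$ factors are non-normal.**

Adding factors with zero loadings if needed, suppose that $k\ge r\ge1$ and that $\xi_j$ is normal for $j>r$. Take $\nu=\max(r,2)$, $\omega=\omega_{\{1,\ldots,r\}}$ and $W_i=(a_i\cdot v)\omega$. By (9),

$$
\mathrm E(v\cdot H)^2=\sum_i(a_i\cdot v)^2\,\mathrm E(\delta_i\omega)^2 .
$$

For $i\le r$, apply Lemma 1(b) conditionally on the other factors, and then Lemma 1(a):

$$
\mathrm E(\delta_i\omega)^2\le\int_0^1\frac{\lambda(u)^2}{(1-u)^{r-1}}\,du=\frac{\nu^2}{2\nu-r}.
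$$

For $i>r$, we have $\delta_i\omega=\xi_i\omega$, and Lemma 1(a) gives

$$
\mathrm E(\delta_i\omega)^2=\mathrm E\omega^2\le2\int_0^1\frac{\lambda(u)}{(1-u)^r}\int_u^1\lambda(u')\,du'\,du=\frac{2\nu}{2\nu-r}.
$$

Since $\sum_i(a_i\cdot v)^2=|v|^2$, condition (7) holds with $C=4/3$ when $r=1$, and with $C=r$ when $r\ge2$.

**Situation 2: Any number of factors are non-normal.**

Take $\nu=d$ and $N_u=\sum_j\chi_{j,u}a_ja_j^\top$. With adj denoting the adjugate, define

$$
\omega=\int_0^1\lambda(u)\det N_u\,du,\qquad W_i=\int_0^1\lambda(u)\,\chi_{i,u}\,a_i^\top\operatorname{adj}(N_u)v\,du .
$$

The identity $N\operatorname{adj}(N)=(\det N)I$ gives $\sum_iW_ia_i=\omega v$.

By the Cauchy–Binet formula, $\det N_u$ and $\operatorname{adj}(N_u)$ are homogeneous polynomials in the $\chi_{j,u}$, of degrees $d$ and $d-1$, and are affine in each variable. Independence then gives $\mathrm E\det N_u=\det I=1$, so $\mathrm E\omega=1$. The identity $\operatorname{adj}(N+taa^\top)a=\operatorname{adj}(N)a$ shows that $a_i^\top\operatorname{adj}(N_u)$ does not involve $\chi_{i,u}$. Hence $W_i$ is a linear combination of functions $\omega_T$ with $i\in T$.

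We claim that the variables $\delta_iW_i$ are uncorrelated. Consider $\mathrm E(\delta_i\omega_T\,\delta_j\omega_{T'})$ with $i\in T$, $j\in T'$ and $i\ne j$. If $i\notin T'$, it vanishes on integrating over $\xi_i$, and similarly if $j\notin T$. Otherwise, integrating out the factors outside $T\cap T'$ turns it into $\mathrm E(\delta_i\omega_{T\cap T'}\,\delta_j\omega_{T\cap T'})$, which vanishes by (9).

Applying Lemma 1(b) conditionally for each $i$, and using $\sum_ia_ia_i^\top=I$, we obtain

$$
\mathrm E(v\cdot H)^2=\sum_i\mathrm E(\delta_iW_i)^2\le\int_0^1\lambda(u)^2\,\mathrm E|\operatorname{adj}(N_u)v|^2\,du .
$$

By Lemma 1(a), $\operatorname{Var}\chi_{j,u}\le u/(1-u)$. Lemma 2 therefore bounds the last integral by

$$
|v|^2\int_0^1\frac{d^2(1-u)^{2d-2}}{(1-u)^{d-1}}\,du=d|v|^2 .
$$

Thus (7) holds with $C=d$. Together with Situation 1, this proves parts 1 and 2.

**Situation 3: The density is an arbitrary log-concave function.**

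Let $X$ have density $e^{-V}$, and put $Z=V(X)+E$ with $E$ an independent standard exponential variable. Then $(X,Z)$ has density $e^{-z}$ on the convex set $\{z\ge V(x)\}$. Replace $Z$ by its standardized residual from linear regression on $X$. We obtain a vector $\zeta$ of dimension $q=d+1$, with mean zero and identity covariance, whose first $d$ coordinates are $X$. Its density is proportional to $e^{-\beta\cdot z}$, for some $\beta\in\mathbb R^q$, on a convex set $K$ with $0$ in its interior.

If $\theta\cdot z\le1$ on $K$, then $1-\theta\cdot\zeta$ is a nonnegative log-concave variable with mean one. Such a variable has variance at most one [18], so $|\theta|\le1$. The gauge $g(z)=\inf\{s>0:z\in sK\}$ is the supremum of $\theta\cdot z$ over these $\theta$, and is therefore 1-Lipschitz.

For $0<s\le1$, a change of variables and Jensen's inequality give

$$
P\{g(\zeta)\le s\}=s^q\,\mathrm Ee^{(1-s)\beta\cdot\zeta}\ge s^q .
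$$

Consequently $\mathrm Eg^2\le q/(q+2)$.

Let $\omega=(1-g^2)_+/(1-\mathrm Eg^2)$ and $\tilde H=\beta\omega-\nabla\omega$, evaluated at $\zeta$. Since $\omega$ is Lipschitz and vanishes outside $K$, integration by parts gives $\mathrm E(\tilde H\varphi)=\mathrm E(\omega\nabla\varphi)$ and $\mathrm E\nabla(\omega^2)=\beta\,\mathrm E\omega^2$. It follows that

$$
\mathrm E|\tilde H|^2=\mathrm E|\nabla\omega|^2\le\frac{4\,\mathrm Eg^2}{(1-\mathrm Eg^2)^2}\le q(q+2).
$$

Because $\mathrm E(\tilde H\zeta^\top)=I$, the Cauchy–Schwarz inequality shows that every eigenvalue of $\mathrm E(\tilde H\tilde H^\top)$ is at least one. The largest is thus at most $q(q+2)-(q-1)=d^2+3d+3$. Taking $H$ to be the first $d$ coordinates of $\tilde H$ proves part 3. $\square$

**Lemma 1.** *Let $\xi$ have mean zero, variance one and a smooth density $p=e^{-V}$, with $V''$ bounded above and below by positive constants. Define*

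$$
\tau(x)=\frac1{p(x)}\int_x^\infty yp(y)\,dy,\qquad u(c)=\mathrm E\min\{\tau(\xi),c\},\qquad U=u(\tau(\xi)),
$$

*and let $\chi_u=1_{\{U>u\}}/P(U>u)$ for $0<u<1$. Then $U$ is a locally Lipschitz function of $\xi$ whose derivative has at most linear growth, and the following hold.*

*(a) $P(U>u)\ge1-u$. Consequently $\mathrm E\chi_u=1$, and $\mathrm E(\chi_u\chi_{u'})\le1/(1-u)$ for $u\le u'$.*

*(b) With $\delta F=V'F-F'$, every bounded measurable function $\alpha$ satisfies*

$$
\mathrm E\left\{\delta\int_0^1\alpha(u)\chi_u\,du\right\}^2\le\int_0^1\alpha(u)^2\,du .
$$

*Proof.* The Stein kernel $\tau$ is positive and satisfies $\delta\tau=\xi$ and $\mathrm E\tau=1$. It is bounded, because $V'(x)/x$ is bounded below by a positive constant for large $|x|$. Hence $\tau'=\tau V'-x$ has at most linear growth. The regularity of $U$ follows, since $u(\cdot)$ is Lipschitz with derivative $P(\tau>c)$.

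(a) Choose $c$ with $u(c)=u$. Then $\{U>u\}=\{\tau>c\}$ and $1-u=\mathrm E(\tau-c)_+$. So we must show that

$$
\mathrm E(\tau-c)_+\le P(\tau>c).\tag{10}
$$

Let $Q$ be the quantile function of $\xi$, and put $J=p\circ Q$ and $\Lambda(t)=\int_t^1Q$. Both $J$ and $\Lambda$ vanish at $0$ and $1$. The function $J$ is concave, because $J'=-V'\circ Q$. Also $\tau\circ Q=\Lambda/J$ and $\Lambda''=-1/J$. With the Green function $\Gamma(t,t')=\min(t,t')-tt'$, this gives

$$
\int_0^1\!\!\int_0^1\frac{\Gamma(t,t')}{J(t)J(t')}\,dt\,dt'=\mathrm E\tau=1 .
$$

Let $(t_0,t_0+\ell)$ be a component of the open set $\{\Lambda>cJ\}$. At its endpoints $\Lambda=cJ$. By concavity of $J$, the chord of $\Lambda$ over this interval lies below $cJ$. Thus $\Lambda-cJ$ is at most $\Lambda$ minus its chord. Representing the latter by the Green function of the interval gives

$$
\int_{t_0}^{t_0+\ell}(\tau\circ Q-c)\le\ell^3\int_0^1\!\!\int_0^1\frac{\Gamma(t,t')}{J(t_0+\ell t)J(t_0+\ell t')}\,dt\,dt' .
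$$

Now $t_0+\ell t=\ell t+(1-\ell)t^*$ for some $t^*\in[0,1]$, so concavity and nonnegativity give $J(t_0+\ell t)\ge\ell J(t)$. The right side is therefore at most $\ell$. Summing over the components proves (10). Finally, $\mathrm E(\chi_u\chi_{u'})=1/P(U>u)$ for $u\le u'$.

(b) The substitution $u=u(c)$ shows that $\int_0^1\alpha(u)\chi_u\,du=F(\tau)$, where $F(t)=\int_0^t\alpha(u(c))\,dc$. Put $G(t)=\int_0^tF'(c)^2\,dc$. The Cauchy–Schwarz inequality gives $F(t)^2\le tG(t)$. Using $V''\ge0$ and applying (8) twice,

$$
\begin{aligned}
\mathrm E\{\delta F(\tau)\}^2&=\mathrm E\{F'(\tau)^2\tau'^2+V''F(\tau)^2\}\\
&\le\mathrm E\{G'(\tau)\tau'^2+V''\tau G(\tau)\}\\
&=\mathrm E\{\delta\tau\,\delta G(\tau)\}=\mathrm E\{\xi\,\delta G(\tau)\}=\mathrm EG(\tau).
\end{aligned}
$$

Finally, $\mathrm EG(\tau)=\int_0^\infty F'(c)^2P(\tau>c)\,dc=\int_0^1\alpha(u)^2\,du$. $\square$

**Lemma 2.** *Let $\sum_ja_ja_j^\top=I$ in $\mathbb R^d$. Let $y_1,\ldots,y_k$ be independent, with mean zero and variance at most $s$, and put $N=I+\sum_jy_ja_ja_j^\top$. Then $\mathrm E\{\operatorname{adj}(N)^2\}\preceq(1+s)^{d-1}I$.*

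*Proof.* Expand $\operatorname{adj}(N)=\sum_RB_R\prod_{j\in R}y_j$ over subsets $R$ of $\{1,\ldots,k\}$, with symmetric matrices $B_R$. For a unit vector $v$, the number $v^\top\operatorname{adj}(N)v$ is the determinant of the compression of $N$ to $v^\perp$. Expanding this determinant shows that $v^\top B_Rv$ is the Gram determinant of the projections of the $a_j$, $j\in R$, onto $v^\perp$. By Hadamard's inequality it lies in $[0,1]$. Hence $0\preceq B_R\preceq I$, and so $B_R^2\preceq B_R$. The products $\prod_{j\in R}y_j$ are orthogonal, and therefore

$$
\mathrm E\{\operatorname{adj}(N)^2\}\preceq\sum_Rs^{|R|}B_R=\operatorname{adj}\{(1+s)I\}=(1+s)^{d-1}I.\qquad\square
$$

## Appendix B. Proof of Theorem 2

**Situation 1: Two or more non-normal factors.**

Replacing $r$ by $\min(r,d)$, assume that $2\le r\le d$. Let $E_1,\ldots,E_r$ be independent standard exponential variables, and put $X_1=(\sum_jE_j-r)/\sqrt r$. Let $X'=(X_2,\ldots,X_d)$ consist of $r-1$ orthonormal contrasts of the $E_j$ and $d-r$ further independent standard normal variables. Then $X=(X_1,X')$ has identity covariance.

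By lack of memory, $r\min_jE_j$ is standard exponential and independent of the contrasts. Therefore

$$
X_1=\varepsilon+m(X'),\qquad \varepsilon=(r\min_jE_j-1)/\sqrt r,
$$

where $\varepsilon$ is independent of $X'$ and $m$ is Lipschitz. The two terms have variances $1/r$ and $1-1/r$.

Let $t_1,\ldots,t_d\in\mathbb R^{d-1}$ be the vertices of a regular simplex centered at zero. Define $Y$ by

$$
\gamma_gY_g=t_g\cdot X'+\eta X_1/d,\qquad g=1,\ldots,d .
$$

This is a log-concave factor model with nonsingular covariance, $\Delta=\eta X_1$ and $\sigma_{\rm full}^2=\eta^2$.

Any $d-1$ of the $t_g$ are linearly independent. So, in the coordinates $X$, the projection $L_S$ of each incomplete pattern converges as $\eta\to0$ to the projection onto the last $d-1$ coordinates. By (6), $\sigma_{\rm W}^2/\eta^2\to1/\pi_0$.

For the same reason, there is a linear function $\hat X_S$ of $Y_S$ that converges to $X'$ in mean square. Taking $f_S=\eta\pi_Sm(\hat X_S)$ in (1) gives

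$$
\frac{\sigma^2(f)}{\eta^2}\longrightarrow\frac{\operatorname{Var}\{\varepsilon+\pi_0m(X')\}}{\pi_0}+(1-\pi_0)\operatorname{Var}m(X')=1+\frac1r\left(\frac1{\pi_0}-1\right).
$$

Hence (2) fails for every $C<r$ once $\eta$ is small. Combined with (3), this shows that the efficiency tends to $1/r+(1-1/r)\pi_0$.

For paired data, the construction is $Y_1=X_2+\eta X_1/2$ and $Y_2=X_2-\eta X_1/2$. These have equal variances, and positive correlation for small $\eta$.

**Situation 2: One non-normal factor.**

In Section 4.2, let $B$ be standard exponential and take $\psi(y)=y+e^{-\max(y,0)}$. Since $e^{-B}$ is uniform on $(0,1)$, we have $\mathrm E\psi'(B)^2=1/3$ and $\operatorname{Var}\{B-\psi(B)\}=1/12$. By (4) and (5), $\sigma_{\rm W}^2\to4/3$ and $\sigma^2(f)\to1$. Together with (3), this shows that the efficiency tends to $3/4$.

For $d>2$, append independent normal outcomes that are always observed. This leaves $\sigma_{\rm W}^2$ and $\sigma^2(f)$ unchanged. $\square$
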